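# Global Geometry and Computation of MLEs for Multivariate Hawkes Processes with Unknown Decay Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-likelihood of a multivariate Hawkes process (MHP) is not concave in its decay rates. This paper determines when the nonconcavity matters for exponential kernels. The population likelihood is free of spurious stationary points, for every stable true parameter, if and only if the kernels entering each node share a decay rate. In that case the regularized likelihood has, with probability tending to one, exactly one stationary point, and proximal gradient ascent reaches this global maximizer at a linear rate from every initialization. For sparse networks with far more nodes than units of observation time, every stationary point of the $\ell_1$-regularized likelihood estimates the interaction weights at the parametric rate up to logarithmic factors. The positive results follow from one pathwise inequality, which also holds for Mittag-Leffler and other heavy-tailed kernels.

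## 1. Introduction

**MHPs with unknown decay rates.** The most widely used MHP has triggering functions $\alpha_{ij}e^{-\beta t}$. Its log-likelihood is concave in the baselines and the weights $\alpha_{ij}$, but not in $\beta$. Since Ozaki (1979), the maximum likelihood estimator (MLE) has been computed by local methods. Out of concern for local maxima, users often restart these methods, search over a grid, or fix $\beta$ in advance.

**The gap between consistency and computation.** Guo et al. (2018) single out the absence of algorithms with guaranteed optimality as a central difficulty for MHPs. They prove that the *global maximizer* of the regularized likelihood is consistent, and that their algorithm AA-iPALM approaches the set of *stationary points*. These results leave open whether the estimator that is actually computed is consistent.

**Main results.** We answer this question for every way of sharing exponential decay rates among the pairs $(i,j)$.

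- Suppose that the decay rate is common to all pairs, or depends only on the receiving node. Then the population likelihood increases along an explicit path from any parameter to the true one (Theorem 1). This holds in every dimension and for every stable network.
- With probability tending to one, the regularized likelihood then has a single stationary point. AA-iPALM therefore converges to the global MLE, and proximal gradient ascent converges to it linearly (Theorem 2).
- With $K$ nodes, at most $s$ parents per node and horizon $T$, every stationary point of the $\ell_1$-regularized likelihood estimates each row of weights to within $\sqrt{s/T}$, up to powers of $\log(KT)$ (Theorem 3).
- Every other sharing pattern admits spurious local maxima that persist as $T\to\infty$ (Theorem 4). This includes one rate per pair and one rate per sending node, already for $K=2$.

To our knowledge, Theorems 1 and 2 are new even for $K=1$.

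**Related works.** Likelihood asymptotics for point processes go back to Ogata (1978). That work and later ones, such as Clinet and Yoshida (2017) and Davis and Kresin (2026), concern global maximizers. Filimonov and Sornette (2015) and Santos et al. (2021) study the shape of the Hawkes likelihood numerically. Lemonnier and Vayatis (2014) restore concavity by fixing a basis of exponentials. High-dimensional guarantees likewise use known kernels or fixed dictionaries, and hence convex programs (Hansen et al. 2015, Bacry et al. 2020, Cai et al. 2024). Linkerhägner et al. (2026) recover sparse networks with a known decay rate and list unknown rates as an open direction.

The closest ideas come from linear system identification, where quadratic criteria are known to be unimodal in several settings (Åström and Söderström 1974, Söderström and Stoica 1982). Hardt et al. (2018) show, under a positive-realness condition, that squared error decreases as the coefficients of a transfer function move straight toward their true values. Their quantitative form of this property is now called quasar-convexity (Hinder et al. 2020). We borrow that direction of motion. Their proof works one frequency at a time, which is not possible here, because the Hawkes score weights each error by the reciprocal of a random intensity. Our argument uses the positivity of the kernels instead.

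The passage from population to sample landscapes follows the general scheme of Mei et al. (2018). Guarantees for all stationary points of sparse nonconvex problems were developed by Loh and Wainwright (2015).

## 2. Problem settings

**MHPs and sharing patterns.** Let $N=(N_1,\dots,N_K)$ be a point process on $\mathbb R$. Kernels vanish on $(-\infty,0]$, and $(h*N_j)(t)=\int h(t-s)N_j(ds)$. Let $(\phi_\beta)_{\beta\in I}$ be a family of kernels, where $I=(0,\beta_\infty)$ and $\beta_\infty\le\infty$. The leading example is $\phi_\beta(t)=e^{-\beta t}$.

A *sharing pattern* is a surjection $\pi:\{1,\dots,K\}^2\to\{1,\dots,m\}$. Write $\beta_{ij}=\beta_{\pi(i,j)}$. For $\theta=(\mu,\alpha,\beta)$ in $\Omega=(0,\infty)^K\times[0,\infty)^{K\times K}\times I^m$, set
$$\lambda_i(t;\theta)=\mu_i+\sum_{j=1}^K\alpha_{ij}\,(\phi_{\beta_{ij}}*N_j)(t).$$
The pattern is *row-constant* if $\pi(i,j)$ does not depend on $j$. In that case $\beta_i$ denotes the common value of the $\beta_{ij}$.

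The true intensity of $N_i$ is $\lambda_i^\star=\lambda_i(\cdot\,;\theta^\star)$, and $M_i(dt)=N_i(dt)-\lambda_i^\star(t)\,dt$.

**Likelihoods.** Let $\hat\lambda_i$ be defined like $\lambda_i$, using only the events after time $0$. The log-likelihood is $\hat L_T=\sum_i\hat L_{T,i}$, where
$$\hat L_{T,i}(\theta)=\int_0^T\log\hat\lambda_i(t;\theta)\,N_i(dt)-\int_0^T\hat\lambda_i(t;\theta)\,dt.$$
Up to an additive constant, its population version is $-D$, where
$$D=\sum_iD_i,\qquad D_i(\theta)=\mathbb E\,\mathrm{kl}\big(\lambda^\star_i(0),\lambda_i(0;\theta)\big),\qquad \mathrm{kl}(x,y)=x\log\frac xy-x+y .$$

**Stationary points.** Let $\Theta\subseteq\Omega$ be convex and let $P_T$ be a convex penalty. A point $\theta\in\Theta$ is *stationary* for $\hat L_T-P_T$ if
$$\langle\nabla\hat L_T(\theta),\theta'-\theta\rangle\le P_T(\theta')-P_T(\theta)\quad\text{for all }\theta'\in\Theta. \tag{1}$$
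It is stationary for $D$ if $\langle\nabla D(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. Derivatives at $\alpha_{ij}=0$ are one-sided. These definitions include saddle points and local optima on the boundary.

## 3. Global geometry of the likelihood

For a row-constant pattern, define the direction
$$V(\theta)=\Big(\big(\tfrac{\beta_i^\star}{\beta_i}(\mu_i^\star-\mu_i)\big)_{i\le K},\ \alpha^\star-\alpha,\ \beta^\star-\beta\Big).$$
In the coordinates $((\beta_i\mu_i)_i,\alpha,\beta)$, this is the vector from $\theta$ to $\theta^\star$.

**Theorem 1 (No spurious stationary points).** *Let $\pi$ be row-constant, and let Assumptions 1 and 2 below hold. For every $\theta\in\Omega$,*
$$-\langle\nabla D(\theta),V(\theta)\rangle\ \ge\ \sum_{i=1}^K\min\Big\{\frac12,\frac{\beta^\star_i}{\beta_i}\Big\}\,D_i(\theta). \tag{2}$$
*Every stationary point of $D$, on $\Omega$ or on a set $\Theta$ satisfying Assumption 3, has $D=0$. Under Assumption 4 it equals $\theta^\star$.*

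### 3.1. Preliminaries

A stable stationary MHP is an ergodic Poisson cluster process (Hawkes and Oakes 1974, Brémaud and Massoulié 1996). Ancestors of type $j$ arrive at rate $\mu_j^\star$. Each point of type $j$ produces children of type $i$ at rate $g_{ij}=\alpha_{ij}^\star\phi_{\beta^\star_{ij}}$. Cluster sizes have moments of all orders.

We use the compensation formula $\mathbb E\int H\,dN_i=\mathbb E\int H\lambda_i^\star dt$ for predictable $H$, and two further standard facts. Hats on kernels denote Laplace transforms.

**Proposition 1 (Hawkes 1971).** *For $h=(h_1,\dots,h_K)$ with entries in $L^1\cap L^2$,*
$$\operatorname{Var}\sum_j(h_j*N_j)(0)=\frac1{2\pi}\int\sum_l\mathbb E[\lambda_l^\star(0)]\,\Big|\big[\hat h(\mathrm i\omega)^{\top}(\mathrm{Id}-\hat g(\mathrm i\omega))^{-1}\big]_l\Big|^2d\omega .$$
*In particular, $c+\sum_j(h_j*N_j)(0)=0$ a.s. only if $c=0$ and $h=0$ a.e.*

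**Proposition 2 (Bernstein's inequality; see van de Geer 1995).** *If $H$ is predictable, $|H|\le\eta$ and $\int_0^TH^2\lambda^\star_idt\le\sigma^2$, then for $x>0$,*
$$\mathbb P\Big(\Big|\int_0^TH\,dM_i\Big|>2(\sigma\sqrt x+\eta x)\Big)\le2e^{-x}.$$

### 3.2. General assumptions and key lemmas

**Assumption 1 (Kernels).** Each $\phi_\beta$ is nonnegative, lies in $L^3$, and has integral $1/\beta$. For all $\beta,b\in I$,
$$\phi_b-\phi_\beta=(\beta-b)\,\phi_\beta*\phi_b . \tag{3}$$

The resolvent identity (3) holds whenever $\hat\phi_\beta=1/(\psi+\beta)$ for a fixed function $\psi$. Examples are:

- the exponential kernels, with $\psi(z)=z$;
- the Mittag-Leffler kernels $t^{\nu-1}E_{\nu,\nu}(-\beta t^\nu)$ of the fractional Hawkes process (Chen et al. 2021), for fixed $\nu\in(2/3,1)$, which have $\psi(z)=z^\nu$ and power-law tails;
- the kernels $\sum_{l\ge0}(1-\beta)^l\varphi^{*(l+1)}$, $\beta\in(0,1)$, for any bounded probability density $\varphi$ on $(0,\infty)$.

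**Assumption 2 (Stationarity).** The matrix $G=(\alpha^\star_{ij}/\beta^\star_{ij})$ has spectral radius below one, and $N$ is stationary.

**Assumption 3 (Parameter set).** $\theta^\star\in\Theta=\Theta_\mu\times\Theta_\alpha\times\Theta_\beta\subset\Omega$. The three factors are compact and convex, and $\Theta_\mu$ is a product of intervals.

**Assumption 4 (Identifiability).** Each class of $\pi$ contains a pair with $\alpha^\star_{ij}>0$.

The first three lemmas hold for every pattern, under Assumptions 1 and 2. They are routine and are proved in Appendix A. Fix a compact $\Theta\subset\Omega$ containing $\theta^\star$, with all decay rates in $[\underline\beta,\bar\beta]$. Put
$$Z(t)=1+\sum_j(\phi_{\underline\beta/2}*N_j)(t).$$

**Lemma 1.** *We have $\partial_\beta\phi_\beta=-\phi_\beta*\phi_\beta$ and $\mathbb EZ(0)^3<\infty$. On $\Theta$, the intensity $\lambda_i(t;\theta)$ and its $\theta$-derivatives up to order three are bounded by a constant times $Z(t)$.*

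**Lemma 2.** *$D(\theta)=0$ if and only if $\mu=\mu^\star$, $\alpha=\alpha^\star$, and $\beta_{ij}=\beta_{ij}^\star$ whenever $\alpha^\star_{ij}>0$. Under Assumption 4, $\nabla^2D(\theta^\star)$ is positive definite.*

**Lemma 3.** *The function $(\hat L_T(\theta^\star)-\hat L_T(\theta))/T$ and its first two derivatives converge in probability, uniformly on $\Theta$, to $D$ and its first two derivatives.*

The next lemma is deterministic and carries the main idea. Let $\pi$ be row-constant, fix $i$ and $\theta\in\Theta$, and abbreviate
$$\beta=\beta_i,\quad b=\beta_i^\star,\quad \lambda=\lambda_i(\cdot\,;\theta),\quad\lambda^\star=\lambda_i^\star,\quad\varepsilon=\lambda^\star-\lambda,$$
$$v=\langle\nabla_\theta\lambda,V(\theta)\rangle,\qquad f=\mathrm{kl}(\lambda^\star,\lambda),\qquad\chi=v^2/\lambda .$$

**Lemma 4 (Main lemma).** *For every path and every $t$ with $Z(t)<\infty$, the following hold at time $t$.*

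*(a) If $\beta\ge b$, then with $k=(\beta-b)\phi_\beta$,*
$$\frac{\varepsilon v}{\lambda}\ \ge\ f-k*f .$$

*(b) If $\beta<b$, then with $h=(b-\beta)\phi_b$,*
$$\frac{\varepsilon v}{\lambda}\ \ge\ \frac12\big(f+\chi-h*\chi\big).$$

*Proof.* Let $n=\sum_j\alpha_{ij}N_j$, $n^\star=\sum_j\alpha^\star_{ij}N_j$ and $\rho=b/\beta$. In both cases put $k=(\beta-b)\phi_\beta$, so that $\int k=1-\rho$. Define
$$q=\rho\mu_i^\star+\phi_\beta*n^\star>0 .$$
By (3), $\phi_b=\phi_\beta+k*\phi_b$. By Lemma 1,
$$v=\rho(\mu_i^\star-\mu_i)+\phi_\beta*(n^\star-n)+k*\phi_\beta*n .$$
These two formulas give
$$\lambda^\star=q+k*\lambda^\star,\qquad\lambda+v=q+k*\lambda . \tag{4}$$
Thus $\lambda+v$ is the image of $\lambda$ under an affine map that fixes $\lambda^\star$.

(a) Here $k\ge0$. The function $\mathrm{kl}$ is jointly convex and positively homogeneous, so it is subadditive under sums and integrals. This is the log-sum inequality. By (4),
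$$\mathrm{kl}(\lambda^\star,\lambda+v)\le\mathrm{kl}(q,q)+k*\mathrm{kl}(\lambda^\star,\lambda)=k*f .$$
Convexity in the second argument gives
$$\mathrm{kl}(\lambda^\star,\lambda+v)\ge f+\Big(1-\frac{\lambda^\star}{\lambda}\Big)v=f-\frac{\varepsilon v}\lambda .$$
Together these prove (a).

(b) Now $k\le0$, so we invert the map. Subtracting the identities in (4) gives $v=\varepsilon-k*\varepsilon$. By (3), $h+k=h*k$, and therefore
$$\varepsilon=v-h*v .$$
Also $h*\phi_\beta=\phi_\beta-\phi_b$, so
$$\lambda-h*\lambda=\frac\beta b\,\mu_i+\phi_b*n>0 .$$
Since $h\ge0$, the Cauchy–Schwarz inequality yields
$$(h*v)^2\le(h*\lambda)(h*\chi)\le\lambda\,(h*\chi).$$
Hence
$$\frac{2\varepsilon v}\lambda=\frac{\varepsilon^2+v^2-(h*v)^2}\lambda\ge\frac{\varepsilon^2}\lambda+\chi-h*\chi .$$
Finally, $\log x\le x-1$ implies $f\le\varepsilon^2/\lambda$. ∎

### 3.3. Proof of Theorem 1

**Step 1: the inequality.** Apply Lemma 1 on a compact neighborhood of $\{\theta,\theta^\star\}$ in $\Omega$. It shows that $f$ and $\chi$ are integrable, and it permits differentiation under the expectation:
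$$-\langle\nabla D_i(\theta),V(\theta)\rangle=\mathbb E[\varepsilon v/\lambda].$$
All the processes in Lemma 4 are stationary. If $\beta\ge b$, then $\mathbb E[k*f]=(1-b/\beta)D_i$, and part (a) gives the lower bound $(b/\beta)D_i$. If $\beta<b$, then $\mathbb E[h*\chi]=(1-\beta/b)\mathbb E\chi\le\mathbb E\chi$, and part (b) gives the lower bound $D_i/2$. Summing over $i$ proves (2).

**Step 2: feasibility.** Let $0<t\le\min\{1,\min_i\beta_i/\beta_i^\star\}$. In $\theta+tV(\theta)$, each $\mu_i$ and each of the blocks $\alpha,\beta$ is a convex combination of its current and true values. The point therefore lies in $\Omega$, and it lies in $\Theta$ if $\theta$ does. At a stationary point the left side of (2) is thus nonpositive, so $D(\theta)=0$. Lemma 2 completes the proof. ∎

On $\Theta$, the step $t_0=\underline\beta/\bar\beta$ is feasible for every $\theta$. We use this below.

**Remark 1.** The segment from $\theta$ to $\theta^\star$ in the coordinates $((\beta_i\mu_i)_i,\alpha,\beta)$ stays in $\Theta$, and by (2), $D$ decreases strictly along it while $D>0$. So for a single common decay rate and $\alpha^\star\neq0$, the population profile likelihood is strictly increasing to the left of $\beta^\star$ and strictly decreasing to its right.

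## 4. Computation of the regularized MLE

### 4.1. Fixed dimension

Write $F_T=(P_T-\hat L_T)/T$. The proximal gradient method with step size $\eta$ is
$$\theta^{l+1}=\operatorname*{arg\,min}_{\theta\in\Theta}\Big\{\frac{P_T(\theta)-\langle\nabla\hat L_T(\theta^l),\theta\rangle}T+\frac{\|\theta-\theta^l\|^2}{2\eta}\Big\}. \tag{5}$$

**Theorem 2 (Uniqueness and global linear convergence).** *Let $\pi$ be row-constant and let Assumptions 1–4 hold. Let $P_T$ be convex on $\Theta$ with Lipschitz constant $o(T)$. For each sufficiently small $\eta>0$ there is $\kappa\in(0,1)$, independent of $T$, such that the following hold with probability tending to one.*

*(a) $\hat L_T-P_T$ has exactly one stationary point $\hat\theta_T$ in $\Theta$, and it is the global maximizer.*

*(b) For every $\theta^0\in\Theta$ and every $l$, the iterates (5) satisfy*
$$F_T(\theta^l)-F_T(\hat\theta_T)\le\kappa^l\big(F_T(\theta^0)-F_T(\hat\theta_T)\big).$$

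*Moreover, $\hat\theta_T\to\theta^\star$ in probability.*

*Proof.* For $\theta\in\Theta$, let $\partial F_T(\theta)$ be the set of $\xi$ such that
$$\big\langle\xi+\nabla\hat L_T(\theta)/T,\ \theta'-\theta\big\rangle\le\big(P_T(\theta')-P_T(\theta)\big)/T\quad\text{for all }\theta'\in\Theta. \tag{6}$$
Stationarity means $0\in\partial F_T(\theta)$. The assertions below hold with probability tending to one, and the constants do not depend on $T$.

**Step 1: away from $\theta^\star$.** Fix $r>0$. Take $\theta'=\theta+t_0V(\theta)$ in (6). By (2) and Lemma 3,
$$\langle\xi,V(\theta)\rangle\le-\tfrac12t_0D(\theta)+o_{\mathbb P}(1),$$
uniformly in $\theta$ and $\xi\in\partial F_T(\theta)$. The vector $V$ is bounded. By Lemma 2 and compactness, $D$ is bounded away from zero on $\{\|\theta-\theta^\star\|\ge r\}$. Hence $\|\xi\|\ge c(r)>0$ on that set.

**Step 2: near $\theta^\star$.** By Lemmas 2 and 3, there are $r,\sigma>0$ such that $-\nabla^2\hat L_T/T\succeq\sigma\,\mathrm{Id}$ on the convex set $U=\{\theta\in\Theta:\|\theta-\theta^\star\|\le r\}$. A global minimizer of $F_T$ exists and is stationary. Every stationary point lies in $U$ by Step 1, and minimizes the strongly convex function $F_T|_U$. This proves (a). Consistency follows because $r$ is arbitrary in Step 1.

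**Step 3: the rate.** On $U$, strong convexity gives $F_T(\theta)-F_T(\hat\theta_T)\le\|\xi\|^2/(2\sigma)$. Outside $U$, the left side is bounded and $\|\xi\|\ge c(r)$. Thus, for some $C$,
$$F_T(\theta)-F_T(\hat\theta_T)\le C\|\xi\|^2\qquad\text{for all }\theta\in\Theta,\ \xi\in\partial F_T(\theta). \tag{7}$$

We finish with the usual descent argument (Attouch et al. 2013). Let $1/\eta\ge1+\sup_\Theta\|\nabla^2D\|$, so that $\nabla\hat L_T/T$ is $1/\eta$-Lipschitz. Then
$$F_T(\theta^l)-F_T(\theta^{l+1})\ge\|\theta^{l+1}-\theta^l\|^2/(2\eta).$$
Optimality in (5) shows that
$$\xi=\frac{\theta^l-\theta^{l+1}}\eta+\frac{\nabla\hat L_T(\theta^l)-\nabla\hat L_T(\theta^{l+1})}T$$
belongs to $\partial F_T(\theta^{l+1})$, and $\|\xi\|\le2\|\theta^{l+1}-\theta^l\|/\eta$. By (7), the gaps $e_l=F_T(\theta^l)-F_T(\hat\theta_T)$ satisfy $e_{l+1}\le(8C/\eta)(e_l-e_{l+1})$. This is (b) with $\kappa=8C/(8C+\eta)$. ∎

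Since $\Theta$ is compact, part (a) has the following consequence.

**Corollary 1.** *On the event in Theorem 2, every sequence in $\Theta$ whose limit points are all stationary converges to the global regularized MLE.*

Guo et al. (2018, Theorem 2) establish this property of limit points for AA-iPALM with a twice continuously differentiable penalty. Corollary 1 covers the exponential model with quadratic penalty used in their experiments.

For exponential kernels and fixed $K$, the recursion of Ozaki (1979) evaluates a gradient in time linear in the number $n_T$ of events. If $\Theta$ is a box and the penalty is $\ell_1$ or quadratic, (5) is explicit. The global MLE is then computed to accuracy $\epsilon$ in $O(n_T\log(1/\epsilon))$ arithmetic operations.

### 4.2. Sparse networks in high dimension

The constants in Lemma 4 do not depend on $K$, which permits a nonasymptotic result.

**Settings.** Take exponential kernels with one unknown rate per receiving node. In place of Assumption 2, start the process at time $0$ with empty history, so that $\hat\lambda_i=\lambda_i$. The likelihood separates into rows, each with parameter
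$$\vartheta=(\mu,a,\beta)\in\Theta_0=[\underline\mu,\bar\mu]\times\{a\in[0,\infty)^K:\|a\|_1\le R\}\times[\underline\beta,\bar\beta],$$
where $\underline\mu,\underline\beta>0$. Assume that:

- each true row $(\mu_i^\star,\alpha_i^\star,\beta_i^\star)$ lies in $\Theta_0$, and $\alpha_i^\star$ has at most $s$ nonzero entries, where $s\ge1$;
- the row sums of $G$ are at most $\gamma<1$, and its column sums are at most $R$.

Put $\ell=\log(KT)$, with $T\ge3$. Constants here and in Appendix B depend only on $\underline\mu,\bar\mu,\underline\beta,\bar\beta,R,\gamma$.

**Theorem 3 (Every stationary point is accurate).** *There are constants $C_0,C$ with the following property. Let $\tau=C_0\sqrt T\,\ell^5$ and $T\ge Cs^2\ell^4$. With probability at least $1-1/(KT)$, for every $i$, every $\vartheta=(\mu,a,\beta)\in\Theta_0$ such that*
$$\langle\nabla\hat L_{T,i}(\vartheta),\vartheta'-\vartheta\rangle\le\tau(\|a'\|_1-\|a\|_1)+1\quad\text{for all }\vartheta'\in\Theta_0 \tag{8}$$
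*satisfies*
$$\|a-\alpha_i^\star\|_2+\|\alpha^\star_i\|_2\,|\beta-\beta_i^\star|\le C\ell^6\sqrt{\frac sT},\qquad|\mu-\mu_i^\star|+\|a-\alpha_i^\star\|_1\le\frac{C\ell^6s}{\sqrt T}.$$

The proof is in Appendix B. The factor $\|\alpha^\star_i\|_2$ reflects that a node without parents has no identifiable decay rate. We have not optimized the powers of $\ell$.

Condition (8) is (1) with a tolerance of one. On the event in the theorem, the range of the objective and its Hessian are bounded by polynomials in $K$ and $T$. The descent and subgradient bounds in Step 3 above then show that (5), with an inverse-polynomial step size, reaches a point satisfying (8) in polynomially many iterations from any start.

## 5. Other sharing patterns

**Theorem 4 (Spurious local maxima).** *Let the kernels be exponential, and suppose that $\pi$ is not row-constant. There are a stable $\theta^\star$ with all entries positive and a box $\Theta$ containing $\theta^\star$ in its interior, such that $D$ has a local minimizer on $\Theta$ with $D>0$.*

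*Moreover, there is $c>0$ such that, for $P_T$ as in Theorem 2, with probability tending to one $\hat L_T-P_T$ has a local maximizer on $\Theta$ whose value is at least $cT$ below the maximum.*

A very active node responds to an outside event on two time scales, one set by the incoming kernel and one by its own feedback. The spurious maximum exchanges the two.

*Proof.* Relabel the nodes so that $\pi(2,1)\ne\pi(2,2)$. For $A\ge1$, first take the true parameter with
$$\mu_2^\star=A,\qquad\alpha^\star_{21}=A,\qquad\alpha^\star_{22}=1,\qquad\beta^\star_{\pi(2,2)}=3.$$
All other baselines and decay parameters equal $1$, and all other weights equal $0$. The spectral radius is $1/3$. Let $\Theta$ be the box with baselines in $[1/4,2A]$, weights in $[0,3A]$ and decay rates in $[1/2,4]$.

**Step 1: reduction to five parameters.** Put
$$p(\theta)=\Big(\frac{\mu_2+\sum_{j\ge3}\alpha_{2j}/\beta_{2j}}A,\ \frac{\alpha_{21}}A,\ \alpha_{22},\ \beta_{21},\ \beta_{22}\Big),$$
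$$D^A(p)=\mathbb E\,\mathrm{kl}\big(\lambda_2^\star/A,\ p_1+p_2\,\phi_{p_4}*N_1+p_3\,\phi_{p_5}*N_2/A\big).$$
The $N_j$ with $j\ge3$ are unit-rate Poisson processes independent of $(N_1,N_2)$. Jensen's inequality conditional on $(N_1,N_2)$ gives
$$D(\theta)\ge A\,D^A(p(\theta)). \tag{9}$$
Equality holds when $\alpha_{2j}=0$ for $j\ge3$ and the other rows have their true baselines and weights.

**Step 2: the limit $A\to\infty$.** Let $y=\frac32+(2\phi_1-\phi_2)*N_1$. Its kernel has transform $\frac{z+3}{(z+1)(z+2)}$, so $y=1+\phi_1*N_1+\phi_3*y$. The stationary process $x=\lambda_2^\star/A-y$ therefore solves
$$x=\phi_3*x+\phi_3*M_2/A .$$
Since $\mathbb E\lambda_2^\star=3A$, we have $\mathbb E(\phi_\beta*M_2)^2=3A/(2\beta)$. As $\int\phi_3=1/3$, it follows that $\|x\|_{L^2(\mathbb P)}=O(A^{-1/2})$. Hence also $\phi_\beta*N_2/A-\phi_\beta*y\to0$ in $L^2(\mathbb P)$, uniformly for $\beta\in[1/2,4]$.

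On $[1/4,\infty)^2$ the gradient of $\mathrm{kl}$ grows at most linearly, so $L^2$ convergence of its arguments implies convergence of its expectation. Let $Q$ be the closed ball of radius $1/4$ around $p^\circ=(\frac12,1,2,2,3)$. Uniformly on $Q$,
$$D^A(p)\to D^\infty(p)=\mathbb E\,\mathrm{kl}\big(y,\ p_1+p_2\,\phi_{p_4}*N_1+p_3\,\phi_{p_5}*y\big).$$

By Proposition 1 applied to $N_1$, $D^\infty(p)=0$ exactly when $p_1=\frac32(1-p_3/p_5)$ and
$$(z+3)(z+p_4)(z+p_5-p_3)=p_2\,(z+p_5)(z+1)(z+2).$$
This forces $p_2=1$, $p_5=3$ and $\{p_4,3-p_3\}=\{1,2\}$. So the only zeros are the true value $(1,1,1,1,3)$ and $p^\circ$. Since $D^\infty$ is continuous, $D^A(p^\circ)<\min_{\partial Q}D^A$ for large $A$. Fix such an $A$.

**Step 3: a barrier.** Let $\mathcal C=\{\theta\in\Theta:p(\theta)\in Q\}$ and $\mathcal C'=\{\theta\in\Theta:p(\theta)\in\partial Q\}$. On $\mathcal C$ we have $\alpha_{22}\ge7/4$, so $D>0$ there by Lemma 2. Together with (9) and its equality case, this gives
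$$0<\min_{\mathcal C}D<\min_{\mathcal C'}D . \tag{10}$$
The set $\mathcal C\setminus\mathcal C'$ is relatively open in $\Theta$. A minimizer over $\mathcal C$ is therefore a local minimizer on $\Theta$. Since (9) holds on all of $\Omega$, it is even a local minimizer on $\Omega$.

**Step 4: positive weights and finite samples.** Add $\zeta>0$ to every true weight. In the cluster construction, the new process is the old one together with additional points, whose mean rate tends to zero with $\zeta$. The true and fitted intensities at time $0$ then converge in $L^1(\mathbb P)$, uniformly on $\Theta$. They are bounded in $L^3(\mathbb P)$ by Lemma 1 and monotonicity in $\zeta$, so they also converge in $L^2(\mathbb P)$. Thus $D$ converges uniformly on $\Theta$, and (10) persists for small $\zeta$.

By Lemma 3, $F_T-F_T(\theta^\star)$ converges uniformly to $D$ in probability. Hence (10) holds for this function with fixed positive margins, with probability tending to one. This proves the last claim. ∎

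**Remark 2 (Scope).** Theorems 1 and 4 together classify all sharing patterns for exponential kernels. The positive results assume a correctly specified model, so they do not exclude multiple maxima for arbitrary data. They also do not cover sums of several exponentials with unknown rates, or the exponent of the kernel $(t+c)^{-\beta}$.

# Appendices

## A. Additional proofs for Section 3

### A.1. Proof of Lemma 1

Let $\beta_0=\underline\beta/2$. By (3), $\phi_\beta$ is pointwise nonincreasing in $\beta$. Iterating $\phi_{\beta_0}=\phi_\beta+(\beta-\beta_0)\phi_\beta*\phi_{\beta_0}$ gives
$$\phi_\beta^{*(l+1)}\le(\beta-\beta_0)^{-l}\phi_{\beta_0}\qquad(\beta>\beta_0).$$
So a convolution of a fixed number of kernels with parameters at least $3\beta_0/2$ is bounded by a multiple of $\phi_{\beta_0}$. Taking difference quotients in (3) now gives $\partial_\beta^l\phi_\beta=(-1)^l\,l!\,\phi_\beta^{*(l+1)}$. The bounds on the derivatives of $\lambda_i$ follow.

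Let $\mathcal K_j$ be the cluster of a type-$j$ ancestor at time $0$. For $l\le3$, the $l$th cumulant of $Z(0)-1$ is
$$\sum_j\mu_j^\star\int\mathbb E\Big(\sum_{u\in\mathcal K_j}\phi_{\beta_0}(t-u)\Big)^ldt\ \le\ \|\phi_{\beta_0}\|_l^l\sum_j\mu_j^\star\,\mathbb E|\mathcal K_j|^l<\infty,$$
by Minkowski's inequality. ∎

### A.2. Proof of Lemma 2

The kernels $\phi_b$ and $\phi_b*\phi_b$ are linearly independent. Otherwise the continuous function $\hat\phi_b(\mathrm i\omega)$ would take at most two values, although it is positive at zero and vanishes at infinity. By (3), $\phi_\beta$ and $\phi_b$ are then also linearly independent for $\beta\neq b$.

Now $D(\theta)=0$ means that $\lambda_i(0;\theta)=\lambda_i^\star(0)$ a.s. for all $i$. By Proposition 1, this is equivalent to $\mu=\mu^\star$ and $\alpha_{ij}\phi_{\beta_{ij}}=\alpha^\star_{ij}\phi_{\beta^\star_{ij}}$ for all $i,j$. The first claim follows.

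For a direction $\dot\theta=(\dot\mu,\dot\alpha,\dot\beta)$,
$$\dot\theta^\top\nabla^2D(\theta^\star)\,\dot\theta=\sum_i\mathbb E\big[\langle\nabla\lambda_i(0;\theta^\star),\dot\theta\rangle^2/\lambda_i^\star(0)\big].$$
If this vanishes, Proposition 1 gives $\dot\mu=0$ and $\dot\alpha_{ij}\phi_{\beta^\star_{ij}}=\alpha^\star_{ij}\dot\beta_{ij}\,\phi_{\beta^\star_{ij}}^{*2}$. Linear independence and Assumption 4 give $\dot\theta=0$. ∎

### A.3. Proof of Lemma 3

First replace $\hat\lambda_i$ by $\lambda_i$. The function $\log\lambda_i$ and its first two derivatives are continuous in $\theta$ and bounded by $CZ^2$, and $\mathbb E[\lambda^\star_iZ^2]<\infty$. The increments over unit intervals of the log-likelihood, and of its first two derivatives, are therefore stationary, ergodic and integrable in the separable Banach space $C(\Theta)$. The ergodic theorem gives uniform convergence, and the compensation formula identifies the limits. The final fractional interval contributes $O_{\mathbb P}(1/T)$.

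To return to $\hat\lambda_i$, put $Z_-(t)=\sum_j\int_{s\le0}\phi_{\beta_0}(t-s)N_j(ds)\le Z(t)$. The difference $\lambda_i-\hat\lambda_i$ and its first two derivatives are bounded by $CZ_-$. The corresponding differences for the logarithms are bounded by $CZ^2\min\{1,Z_-\}$. The expected uniform error after division by $T$ is thus at most
$$\frac CT\int_0^T\mathbb E\big[Z(t)^3\min\{1,Z_-(t)\}\big]dt .$$
This tends to zero, since $\mathbb EZ_-(t)\to0$ and the variables $Z(t)^3$ are identically distributed and integrable. ∎

## B. Proofs for Section 4.2

For a row $i$ and $\vartheta=(\mu,a,\beta)\in\Theta_0$, keep the notation of Lemma 4. Write $a^\star=\alpha_i^\star$ and $\delta=\beta-b$. Define the vector processes
$$X=\phi_\beta*N,\qquad Y=\phi_\beta*X,\qquad Y^\star=\phi_b*X .$$
By (3) and the formula for $v$,
$$\begin{aligned}\varepsilon&=(\mu_i^\star-\mu)+(a^\star-a)\cdot X+\delta\,a^\star\cdot Y^\star,\\ v&=\tfrac b\beta(\mu_i^\star-\mu)+(a^\star-a)\cdot X+\delta\,a\cdot Y.\end{aligned} \tag{11}$$
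Constants in the next three lemmas are chosen so that each exceptional event has probability at most $1/(3KT)$.

### B.1. Local counts

**Lemma 5.** *Outside an exceptional event, $N_j(t,t+1]\le C\ell$ for all $j$ and all integers $0\le t\le T$.*

*Proof.* The process is dominated by its stationary version, so we work with the latter. Fix $j$ and a unit interval $J$. Put $\gamma'=(1+\gamma)/2$, choose $x_0\in(0,1]$ with $\gamma(e^x-1)\le\gamma'x$ on $[0,x_0]$, and let $\zeta=(1-\gamma')x_0$.

Consider the number of type-$j$ points in $J$ among the first $p$ generations of a cluster rooted at a type-$l$ point at time $t$. Let $\Psi^p_l(t)$ be its log moment generating function at $\zeta$. Then $\Psi^0=0$ and
$$\Psi_l^{p+1}(t)=\zeta\,\mathbf 1\{l=j,\ t\in J\}+\sum_{l'}\int g_{l'l}(u)\big(e^{\Psi^p_{l'}(t+u)}-1\big)du .$$
Since $\sum_l G_{l'l}\le\gamma$, induction bounds both $\sum_l\|\Psi_l^p\|_\infty$ and $\sum_l\|\Psi_l^p\|_1$ by $\zeta+\gamma'x_0=x_0$. Therefore
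$$\log\mathbb Ee^{\zeta N_j(J)}=\lim_p\sum_l\mu_l^\star\int\big(e^{\Psi^p_l}-1\big)\le2\bar\mu x_0 .$$
Markov's inequality and a union bound finish the proof. ∎

Call this good event $E$. On $E$, all intensities, all entries of $X,Y,Y^\star$, and their $\beta$-derivatives are at most $C\ell$ in absolute value on $[0,T]$. Each $M_j$ has total variation at most $CT\ell$.

For predictable $H$, apply Proposition 2 to $H\,\mathbf 1\{|H|\le\eta,\ \lambda^\star_j\le C\ell\}$. This gives
$$\mathbb P\Big(E,\ \sup_{[0,T]}|H|\le\eta,\ \Big|\int_0^TH\,dM_j\Big|>C\eta\big(\sqrt{T\ell x}+x\big)\Big)\le2e^{-x}. \tag{12}$$

### B.2. The martingale part of the score

**Lemma 6.** *On $E$, outside an exceptional event, for all $i,j$, all $\vartheta\in\Theta_0$ and all $H\in\{1,X_j,Y_j\}$,*
$$\Big|\int_0^T\frac H\lambda\,dM_i\Big|\le C\sqrt T\,\ell^{9/2}.$$

*Proof.* Rounding $(\mu,\beta)$ to a grid of mesh $1/T$ changes the integrand by at most $C\ell^2/T$, and the integral by at most $C\ell^3$. We may therefore assume that $(\mu,\beta)$ is on the grid.

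For $a$ we use Maurey's sampling argument (Pisier 1981). Let $\mathcal S_p$ be the deterministic set of averages of $p$ vectors from $\{0,Re_1,\dots,Re_K\}$, where the $e_j$ are the coordinate vectors. It has at most $(K+1)^p$ elements.

Fix a path in $E$ and a feasible $a$, and average $p$ independent such vectors with mean $a$. There are at most $CKT\ell$ event times in $[0,T]$. Hoeffding's inequality and a union bound over these times show that some $a_p\in\mathcal S_p$ satisfies
$$\sup_{[0,T]}|(a-a_p)\cdot X|\le C\ell^{3/2}/\sqrt p .$$
It suffices to check right limits at event times, because all coordinates of $X$ decay at the same rate between events. Replacing $a$ by $a_p$ thus changes $H/\lambda$ by at most $C\ell^{5/2}/\sqrt p$.

Chain along $p=1,2,4,\dots,\bar p$, where $T\le\bar p<2T$. Apply (12) to the difference of the integrands for every pair in $\mathcal S_p\times\mathcal S_{2p}$, with $\eta=C\ell^{5/2}/\sqrt p$ and $x=C'p\ell$. For large $C'$, a union bound covers all pairs, levels, indices and grid points. Each link of each chain then contributes at most $C\sqrt T\ell^{7/2}$.

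The initial term, with $a_1\in\mathcal S_1$, obeys the same bound by (12). So does the passage from $a_{\bar p}$ to $a$, by the total variation bound on $M_i$. There are $O(\ell)$ links. ∎

### B.3. A restricted eigenvalue bound

Let $W=((\lambda^\star_l-\mu_l^\star)_{l\le K},X,Y^\star)\in\mathbb R^{3K}$, taken right-continuous. It satisfies $dW=(\mathcal AW+\mathcal B\mu^\star)\,dt+\mathcal B\,dM$, where
$$\mathcal A=\begin{pmatrix}\alpha^\star-\operatorname{diag}(\beta^\star)&0&0\\ \mathrm{Id}&-\beta\,\mathrm{Id}&0\\0&\mathrm{Id}&-b\,\mathrm{Id}\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}\alpha^\star\\ \mathrm{Id}\\0\end{pmatrix}.$$
The first diagonal block has nonnegative off-diagonal entries and row sums at most $-\underline\beta(1-\gamma)$. In the maximum row sum norm, the triangular form gives
$$\|e^{\mathcal At}\|_\infty\le Ce^{-ct},\qquad\|\mathcal B\|_\infty\le C. \tag{13}$$

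Hence $\bar W=-\mathcal A^{-1}\mathcal B\mu^\star$ has bounded entries. Put $\tilde W=W-\bar W$ and
$$w=(0,\ a^\star-a,\ \delta a^\star),\qquad u_0=\mu_i^\star-\mu+w\cdot\bar W,\qquad u=(u_0,w).$$
By (11), $\varepsilon=u_0+w\cdot\tilde W$ for almost every $t$. Also
$$|\mu_i^\star-\mu|\le C\|u\|_1. \tag{14}$$

**Lemma 7.** *On $E$, outside an exceptional event, for all $i$ and $\vartheta\in\Theta_0$,*
$$\frac1T\int_0^T\varepsilon^2dt\ \ge\ c\|u\|_2^2-\frac{C\ell^2}{\sqrt T}\|u\|_1^2 .$$

*Proof.* Use (12) with $x=C\ell$ and a grid for $\beta$ as above. All the quantities $M_j(T)$ and $\int_0^T\tilde W_l(t-)M_j(dt)$ are then bounded by $C\sqrt T\ell^2$. Call an array *small* if its entries are at most $C\ell^2/\sqrt T$ in absolute value.

Integrating $d\tilde W=\mathcal A\tilde Wdt+\mathcal B\,dM$ and using (13) shows that $T^{-1}\int_0^T\tilde Wdt$ is small. Let
$$\Gamma=\frac1T\int_0^T\tilde W\tilde W^\top dt,\qquad\Lambda=\operatorname{diag}\Big(\frac1T\int_0^T\lambda^\star_jdt\Big)\succeq\underline\mu\,\mathrm{Id}.$$
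The components of $N$ have no common jumps, so the quadratic variation of $M$ at time $T$ is $\operatorname{diag}(N_j(0,T])=T\Lambda+\operatorname{diag}(M_j(T))$. The product rule for $\tilde W\tilde W^\top$ gives
$$\mathcal A\Gamma+\Gamma\mathcal A^\top=-\mathcal B\Lambda\mathcal B^\top-\mathcal E$$
with $\mathcal E$ small. Thus $\Gamma=\int_0^\infty e^{\mathcal At}(\mathcal B\Lambda\mathcal B^\top+\mathcal E)e^{\mathcal A^\top t}dt$, and (13) yields
$$w^\top\Gamma w\ge\underline\mu\int_0^\infty\|w^\top e^{\mathcal At}\mathcal B\|_2^2\,dt-\frac{C\ell^2}{\sqrt T}\|w\|_1^2 .$$

The Laplace transform of $w^\top e^{\mathcal At}\mathcal B$ is $\hat h_w^\top(\mathrm{Id}-\hat g)^{-1}$, where
$$h_w=(a^\star-a)\phi_\beta+\delta a^\star\,\phi_\beta*\phi_b .$$
On the imaginary axis, the row and column sum bounds give $\|\mathrm{Id}-\hat g\|_{\mathrm{op}}\le1+\sqrt{\gamma R}$. By Plancherel's theorem, the last integral is at least $c\int\|h_w\|_2^2\,dt$.

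The functions $\phi_\beta$ and $\phi_\beta*\phi_b$ are nonzero, with values $1$ and $0$ at $0+$, so they are linearly independent. Their Gram matrix is continuous on $[\underline\beta,\bar\beta]^2$. Hence $\int\|h_w\|_2^2\,dt\ge c\|w\|_2^2$. Expanding $(u_0+w\cdot\tilde W)^2$ completes the proof. ∎

### B.4. Proof of Theorem 3

Work outside the three exceptional events. Lemma 4 applies to a path with no events before time $0$. For $t\le0$, the functions $f$ and $\chi$ are then constants bounded by $C(\mu_i^\star-\mu)^2$.

If $k\ge0$, and $f\ge0$ is constant on $(-\infty,0]$, then
$$\int_0^Tk*f\,dt\le\|k\|_1\int_0^Tf\,dt+f(0)\int_0^\infty t\,k(t)\,dt .$$
The same bound applies to $h*\chi$. Integrating either case of Lemma 4 therefore gives
$$\int_0^T\frac{\varepsilon v}\lambda\,dt\ge c\int_0^Tf\,dt-C(\mu_i^\star-\mu)^2\ge\frac c\ell\int_0^T\varepsilon^2dt-C\|u\|_1 .$$
The last step uses $\mathrm{kl}(x,y)\ge(x-y)^2/(2\max\{x,y\})$, the boundedness of the baselines, and (14).

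By (11) and (14), the coefficients of $v$ on $(1,X,Y)$ have $\ell_1$ norm at most $C\|u\|_1$, because $\delta a=\delta a^\star-\delta(a^\star-a)$. Lemma 6 now gives
$$\langle\nabla\hat L_{T,i}(\vartheta),V\rangle=\int_0^T\frac{\varepsilon v}\lambda\,dt+\int_0^T\frac v\lambda\,dM_i\ \ge\ \frac c\ell\int_0^T\varepsilon^2dt-\frac\tau2\|u\|_1,$$
provided that $C_0$ is large enough.

Let $S$ consist of the coordinate $u_0$ and the coordinates of the last two blocks of $w$ indexed by the support of $a^\star$. Then $|S|\le3s$ and
$$\|a^\star\|_1-\|a\|_1\le2\|u_S\|_1-\|u\|_1 .$$
Taking $\vartheta'=\vartheta+t_0V$ in (8), we obtain
$$\frac c\ell\int_0^T\varepsilon^2dt+\frac\tau2\|u\|_1\le2\tau\|u_S\|_1+\frac1{t_0}. \tag{15}$$

If $\tau\|u\|_1\le4/t_0$, then $\|u\|_1\le C/\sqrt T$, and both conclusions follow from (14).

Otherwise, absorb $1/t_0$ into the left side of (15). This gives $\|u\|_1\le8\|u_S\|_1\le8\sqrt{3s}\,\|u\|_2$. Since $T\ge Cs^2\ell^4$, Lemma 7 yields $\int_0^T\varepsilon^2dt\ge cT\|u\|_2^2$. Substituting in (15),
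$$\|u\|_2\le\frac{C\ell\tau\sqrt s}T\le C\ell^6\sqrt{\frac sT},\qquad\|u\|_1\le\frac{C\ell^6s}{\sqrt T}.$$
The definition of $u$ and (14) give the stated bounds. ∎
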